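\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\D}{\mathbf D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\bx}{\mathrm{box}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{The thermodynamic limit of the discrete Schr\"odinger bridge\\
in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Schr\"odinger bridge of Pal and Wong is a Gibbs mixture of all matchings between two independent samples of size $N$. We find its limit when the noise is comparable to the spacing of the samples, that is, at inverse temperature $bN^{2/d}$ with $0<b<\infty$. We assume that $d\ge3$, that the target has a continuous positive density on a convex body, and that the divergence of the transport is nondegenerate and quadratic to leading order. This covers regular Dirichlet and quadratic transports. Seen from a typical location, the law of the matching given the samples converges to a Gibbs matching of two Poisson processes. The cost and the marginals affect this limit only through the ratio of the Riemannian volume of the divergence to the density. We also obtain the limiting free energy and the exact $N^{-2/d}$ correction to the expected cost. The main step is a uniqueness theorem valid at every positive temperature: all almost perfect random matchings of two Poisson processes that asymptotically maximize the free energy have the same limiting edge probabilities. In particular, there is no first order phase transition.
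\end{abstract}

\section{Introduction}

Write $\Delta_n$ for the open unit simplex of $\R^n$, whose dimension is $d=n-1$. The Dirichlet transport on $\Delta_n$ has the cost
\begin{equation}\label{eq:cost}
c(p,q)=\log\Big(\frac1n\sum_{i=1}^n\frac{q_i}{p_i}\Big)-\frac1n\sum_{i=1}^n\log\frac{q_i}{p_i}.
\end{equation}
Draw independent i.i.d.\ samples $p(1),\dots,p(N)$ from $P_0$ and $q(1),\dots,q(N)$ from $P_1$. For $\lambda>0$, define a law on permutations and a coupling of the two empirical measures by
\begin{equation}\label{eq:bridge}
\nu_N(\sigma)\propto\exp\Big(-\lambda\sum_{i=1}^Nc\big(p(i),q(\sigma(i))\big)\Big),\qquad
M_N=\frac1N\sum_{i,j}\nu_N(\sigma(i)=j)\,\delta_{(p(i),q(j))}.
\end{equation}
This is the \emph{discrete Schr\"odinger bridge}. Pal and Wong \cite{PW} derived it by conditioning particles with multiplicative Dirichlet noise on their final empirical measure. Under a regularity assumption, they proved that $M_N$ tends to the Monge coupling when $\lambda$ is a suitable multiple of $N^{2/n}$.

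The noise moves a particle by about $\lambda^{-1/2}$, and neighboring points are about $N^{-1/d}$ apart. The two lengths agree when $\lambda\sim bN^{2/d}$. A particle then has a bounded number of likely partners, and the energy, the entropy and the randomness of the samples all contribute at the same order. This is the scale at which the bridge is a system of statistical mechanics in a random environment. The question is whether it has a thermodynamic limit. The answer is not evident, because the constraint that every point be matched carries influence over long distances.

We show that for $d\ge3$ the limit exists for every $b\in(0,\infty)$. Suppose that $P_1$ has a continuous positive density $\rho$ on a convex body and that the transport is regular (Assumption \ref{as:main}). Let $g$ be the Riemannian metric of its divergence, and put
\begin{equation}\label{eq:beta}
s(q)=\bigg(\frac{\sqrt{\det g(q)}}{\rho(q)}\bigg)^{2/d},\qquad \beta(q)=b\,s(q).
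\end{equation}
Theorem \ref{thm:bridge} says that near a typical $q$, after a linear change of variables, $\nu_N$ converges to a law $\Gamma^\omega_{\beta(q)}$ on the matchings of a pair $\omega$ of Poisson processes. This law is a function of $\omega$, so the entries of $M_N$ are asymptotically determined by the nearby points. Moreover,
\[
\E\int c\,dM_N=\mathbf C(P_0,P_1)+N^{-2/d}\Big(\int s\,\cE(bs)\,dP_1+o(1)\Big),
\]
where $\mathbf C$ is the optimal transport cost and the function $\cE$ depends only on $d$. Both statements rest on a uniqueness theorem for Poisson matchings, Theorem \ref{thm:poisson}.

Earlier work treats other regimes. For fixed $\lambda$ the bridge converges to the continuum Schr\"odinger bridge, and its fluctuations were found by Harchaoui, Liu and Pal \cite{HLP}; see \cite{DLP} for related Gibbs permutations. At zero temperature, Goldman and Trevisan \cite{GT} proved that the rescaled cost converges for uniform samples in a cube of dimension $d\ge3$. For general densities and $d>4$, Barthe and Bordenave \cite{BB} bounded the quadratic cost above and below, with possibly different constants. The closest results at our scale are one-dimensional or perturbative. Fan, Wee and Yang \cite{FWY} obtained the local limit of a planted matching on the line. Armend\'ariz, Ferrari and Frevenza \cite{AFF} proved uniqueness for permutations of a single Poisson process at low density. For independent edge costs, where the local limit is a tree, the free energy is computed in \cite{Shk}, and Aldous's asymptotic essential uniqueness \cite{Ald} is a zero temperature analogue of Theorem \ref{thm:poisson}. We know of no earlier thermodynamic limit for \eqref{eq:bridge} at the scale $N^{2/d}$ in dimension $d\ge3$.

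To prove uniqueness, we superpose samples from two optimal states and obtain cycles and two-sided infinite paths. Exchanging the samples along these paths preserves optimality. This idea comes from van den Berg's disagreement paths \cite{vdB} and Sheffield's cluster swapping \cite{She}. If there are several infinite paths, a local surgery in the spirit of Lyons and Schramm \cite{LS} shows that they cannot distinguish the two states. What remains is a single path of positive density, an obstacle that resembles the single domain wall of Newman and Stein \cite{NS}. We exclude it with two estimates. Such a path would allow the removal of two points to alter the state in a whole box (Step 4 of Proposition \ref{prop:compare}). An infrared bound shows that two points cannot do this (Lemmas \ref{lem:IR} and \ref{lem:insens}). The bound combines a correlation inequality of Heilmann and Lieb \cite{HL} with the translation invariance of the disorder. Related uses of the disorder appear in \cite{SVBO,Cha}.

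\section{The matching problem}

This section fixes notation and states the results. Its three lemmas are proved in the Appendix. We always assume $d\ge3$.

\subsection{The particle system}

We allow any cost $c$ for which the following holds.

\begin{asmp}\label{as:main}
The law $P_1$ is supported on a convex body $\Omega\subset\R^d$, where it has a continuous positive density $\rho$. There is a map $T$ with $T_\#P_0=P_1$ and $\int|c(p,Tp)|\,dP_0<\infty$ such that
\begin{equation}\label{eq:gauge}
c(p,q)=c(p,Tp)+\psi(q)-\psi(Tp)+\D[q:Tp],\qquad q\in\Omega,
\end{equation}
where $\psi$ and $\D$ are continuous on $\Omega$ and $\Omega^2$. For some $\alpha,\alpha'>0$ and some continuous field $g$ of positive definite matrices, uniformly on $\Omega^2$,
\[
\alpha|x-y|^2\le\D[y:x]\le\alpha'|x-y|^2,\qquad
\D[y:x]=\tfrac12(y-x)^\top g(x)(y-x)+o(|x-y|^2).
\]
\end{asmp}

By \eqref{eq:gauge}, $T$ is optimal and $\mathbf C(P_0,P_1)=\int c(p,Tp)\,dP_0$.

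\begin{exm}
Take the cost \eqref{eq:cost}, the coordinates $(q_1,\dots,q_{n-1})$, and $P_1$ as above with $\Omega\subset\Delta_n$. Suppose that the exponentially concave potential $\varphi$ satisfies Assumption 1 of \cite{PW}: it is $C^2$, and its $L$-divergence
\[
\D[y:x]=\log\big(1+\nabla\varphi(x)\cdot(y-x)\big)-\varphi(y)+\varphi(x)
\]
is comparable to $|x-y|^2$. Then Assumption \ref{as:main} holds with $\psi(q)=\varphi(q)-\frac1n\sum_i\log q_i$ and $g=-\nabla^2\varphi-\nabla\varphi\otimes\nabla\varphi$; see \cite[Section 3.3]{PW}. It also holds for $c=|p-q|^2/2$ if $T^{-1}=\nabla\phi$, where $\phi$ is $C^2$ near $\Omega$ and $g=\nabla^2\phi>0$. In that case $\D$ is the Bregman divergence of $\phi$.
\end{exm}

The points $x_i=T(p(i))$ and $y_j=q(j)$ are two independent samples from $P_1$, and \eqref{eq:gauge} gives
\[
\nu_N(\sigma)=\frac1{Z_N}\prod_{i}e^{-\lambda\D[y_{\sigma(i)}:x_i]},\qquad
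Z_N=\sum_\sigma\prod_ie^{-\lambda\D[y_{\sigma(i)}:x_i]}.
\]

\subsection{Partial matchings and free energy}

Let $X,Y$ be finite sets with weights $w(x,y)\ge0$. A \emph{matching} is a set $\sigma$ of disjoint edges $xy$. We write $\sigma x$ for the partner of $x$. If there is none, we set $\sigma x=\emptyset$ and $w(x,\emptyset)=1$. Let $u(\sigma)$ count the unmatched points of $X\cup Y$. For a law $\mu$ on matchings, $\mu(xy)$ is the probability of the edge $xy$, and the \emph{free energy} is
\[
\cF(\mu)=H(\mu)+\mu\Big(\sum_{xy\in\sigma}\log w(x,y)\Big),
\]
where $H$ is the Shannon entropy. For $0<z\le1$, the monomer-dimer law $\nu^z$ gives $\sigma$ the probability $z^{u(\sigma)}\prod_{xy\in\sigma}w(x,y)/Z^z$. Relative entropy with respect to it is
\begin{equation}\label{eq:KL}
0\le\KL(\mu\,|\,\nu^z)=\log Z^z-\cF(\mu)+\mu(u)\log(1/z).
\end{equation}

\begin{lemma}\label{lem:basic}
\textup{(i)} If $w\ge w'$, then $0\le\log Z^z(w)-\log Z^z(w')\le z^{-2}\sum_{x,y}(w-w')(x,y)$.

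\textup{(ii)} Let the random matchings $\sigma,\tilde\sigma$ agree at every $x$ outside a random set $S\subset X$. For all positive weights $v$ and all $0<\kappa\le1$,
\[
H(\sigma\,|\,\tilde\sigma)+\E\sum_{x\in S}\log v(x,\sigma x)\le\E|S|\log\frac1\kappa+\kappa\sum_{x\in X}\Big(1+\sum_{y\in Y}v(x,y)\Big).
\]
\end{lemma}

Now let $\omega=(X,Y)$ be a pair of independent Poisson processes of unit intensity on $\R^d$. Fix $\beta>0$ and take
\[
w(x,y)=e^{-\beta|x-y|^2/2},\qquad\Lambda_L=[-L/2,L/2)^d.
\]
We also regard $\Lambda_L$ as a torus, with the periodic weights $w^\per(x,y)=\sum_{k\in\mathbb Z^d}w(x,y+Lk)\ge w(x,y)$. Constants $C$ may depend on $d$ and, locally uniformly, on $\beta$.

\begin{lemma}\label{lem:pressure}
There are numbers $F_z(\beta)$ such that for the points in $\Lambda_L$, $L\ge1$, and for either choice of weights,
\[
\big|L^{-d}\,\E\log Z^z-F_z(\beta)\big|\le C/(Lz^2).
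\]
As $z\downarrow0$, $F_z$ decreases to a finite convex function $F$ on $(0,\infty)$.
\end{lemma}

\begin{defn}[Optimal sequence]
Let $L_k\to\infty$, and let $\mu_k$ be a law on the matchings of the points in $\Lambda_{L_k}$. It may depend on $\omega$ and on further randomness. The sequence is \emph{almost perfect} if $\E\mu_k(u)=o(L_k^d)$. It is \emph{optimal} if in addition
$\liminf L_k^{-d}\,\E\cF(\mu_k)\ge F(\beta)$.
It is \emph{periodically optimal} if the same holds with the weights $w^\per$.
\end{defn}

Optimal sequences are periodically optimal. By \eqref{eq:KL}, every almost perfect sequence satisfies
\begin{equation}\label{eq:upper}
\limsup L_k^{-d}\,\E\cF(\mu_k)\le F(\beta).
\end{equation}
Let $\nu^\bx_L$ and $\nu^\per_L$ be the monomer-dimer laws in $\Lambda_L$ with $z=L^{-1/4}$ and weights $w$ and $w^\per$, respectively.

\begin{lemma}\label{lem:opt}
As $L\to\infty$, $\nu^\bx_L$ is optimal and $\nu^\per_L$ is periodically optimal. An optimal sequence satisfies
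$\limsup L_k^{-d}\,\E\mu_k\big(\sum_{xy\in\sigma}|x-y|^2\big)\le C$.
So does a periodically optimal one, with distance measured on the torus.
\end{lemma}

\begin{defn}[Gibbs law]
Let $\mathcal K_r$ be the operation that erases the edges with both ends in $\Lambda_r$ and rematches all their endpoints, with probability proportional to the product of the weights. On a pair of matchings it acts independently on each. A law on perfect matchings of $\omega$, or on pairs of them, is \emph{Gibbs} if every $\mathcal K_r$ preserves it.
\end{defn}

We use this property in the following form. Let $\mathsf Q$ be Gibbs, and let $\Psi$ be a measurable injection on an event $B$. Suppose that $\Psi$ changes finitely many edges and multiplies the product of their weights by a const $t$. Then
\begin{equation}\label{eq:conformal}
\mathsf Q(\Psi B)=t\,\mathsf Q(B).
\end{equation}
To see this, split $B$ according to a cube containing the changed edges and to the edges inside that cube before and after the change.

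For \emph{local convergence}, label the points of $X$ and of $Y$ by their distance from the origin. A matching is then an element of the compact space $\{0,1\}^{\mathbb N\times\mathbb N}$. Laws on this space carry the weak topology, and point configurations carry the vague topology.

\subsection{Statement of main results}

\begin{thm}\label{thm:poisson}
Let $d\ge3$ and $0<\beta<\infty$. There is a Gibbs law $\Gamma_\beta^\omega$ on perfect matchings, which is a measurable function of $\omega$ and commutes a.s.\ with each isometry of $\R^d$, such that the following hold.
\begin{itemize}
\item[(i)] For every optimal sequence,
\[
L_k^{-d}\,\E\sum_{x\in X\cap\Lambda_{L_k}}\sum_{y\in Y}\big|\mu_k(xy)-\Gamma^\omega_\beta(xy)\big|\longrightarrow0.
\]
\item[(ii)] The probability that $\sigma$ contains the disjoint edges $e_1,\dots,e_m$ is $\prod_{i}\Gamma_\beta^{\omega-e_1-\dots-e_{i-1}}(e_i)$, where subtracting an edge means deleting its endpoints.
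\item[(iii)] The function $F$ is continuously differentiable, and
\[
-F'(\beta)=\cE(\beta):=\frac12\,\E\sum_{x\in X\cap\Lambda_1}\sum_{y\in Y}|x-y|^2\,\Gamma^\omega_\beta(xy).
\]
\end{itemize}
\end{thm}

Put $A(q)=\rho(q)^{1/d}(\det g(q))^{-1/(2d)}g(q)^{1/2}$, and recall \eqref{eq:beta}.

\begin{thm}\label{thm:bridge}
Let $d\ge3$, let Assumption \ref{as:main} hold, and suppose that $\lambda_NN^{-2/d}\to b\in(0,\infty)$. Then:
\begin{itemize}
\item[(i)] $N^{-1}\E\log Z_N\to\int F(bs)\,dP_1$.
\item[(ii)] $N^{2/d}\big(\E\int c\,dM_N-\mathbf C(P_0,P_1)\big)\to\int s\,\cE(bs)\,dP_1$.
\item[(iii)] Let $q_*\sim P_1$ be independent of the samples. Let $\omega_N$ be the image of $(\{x_i\},\{y_j\})$ under $q\mapsto N^{1/d}A(q_*)(q-q_*)$. Then, locally in law,
\[
(q_*,\omega_N,\nu_N)\longrightarrow\big(q_*,\omega,\Gamma^\omega_{\beta(q_*)}\big),
\]
where $\omega$ is independent of $q_*$.
\end{itemize}
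\end{thm}

Since $F$ is convex, $\cE$ decreases to a limit $\cE(\infty)$.

\begin{cor}\label{cor:zero}
Let $d\ge3$ and let Assumption \ref{as:main} hold. The optimal cost $\mathbf C_N$ between the two empirical measures satisfies
\[
N^{2/d}\big(\E\,\mathbf C_N-\mathbf C(P_0,P_1)\big)\longrightarrow\cE(\infty)\int_\Omega(\det g)^{1/d}\rho^{1-2/d}\,dq.
\]
\end{cor}

\begin{rmk}[Discussion]
Optimality cannot be replaced by the Gibbs property in Theorem \ref{thm:poisson}(i), since matching $X$ to a translate of $Y$ produces Gibbs laws with a drift. For a general optimal sequence we identify only the edge probabilities, while for the bridge we identify the whole local law. The restriction on the dimension is needed: for $d\le2$ no stationary matching of $\omega$ has finite mean square edge length \cite{HPPS}. We do not treat $b=0$, which includes the sequence $N^{2/n}$ of \cite{PW}. At $b=\infty$ we obtain the cost but not a local limit.
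\end{rmk}

\section{Uniqueness for Poisson matchings}

We often use the Mecke formula $\E\sum_{x\in X}\phi(x,\omega-x)=\int\E\phi(a,\omega)\,da$ and its iterates \cite[Chapter 4]{LP}.

\subsection{An infrared bound}

In this subsection $\omega$ lives on the torus $\Lambda_L$ and $z=L^{-1/4}$. We write $\nu_\omega$ for $\nu^\per_L$ and $Z(\omega)$ for its partition function. For points $a,a'$ added to $X$, define
\[
G_\omega(a,a')=\log\frac{Z(\omega+a)\,Z(\omega+a')}{Z(\omega)\,Z(\omega+a+a')}.
\]

\begin{lemma}\label{lem:IR}
\textup{(i)} We have $G_\omega\ge0$. The law of $(\sigma a,\sigma a')$ under $\nu_{\omega+a+a'}$ is within total variation distance $G_\omega(a,a')$ of the product of the law of $\sigma a$ under $\nu_{\omega+a}$ and the law of $\sigma a'$ under $\nu_{\omega+a'}$.

\textup{(ii)} For $1\le R\le L/2$,
\[
R^{-2d}\int_{\Lambda_R}\int_{\Lambda_R}\E\,G_\omega(a,a')\,da\,da'\le CR^{2-d}.
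\]
\end{lemma}

\begin{proof}
(i) We use the path argument behind the inequality of \cite{HL}. Superpose a matching of $\omega+a+a'$ and a matching of $\omega$. The alternating path from $a$ enters points of $X$ along edges of the second matching, so it avoids $a'$. Exchange the two matchings along this path, and move $a$ to the second configuration. This gives matchings of $\omega+a'$ and $\omega+a$. The map is injective, and it preserves the total weight and the partners of $a$ and $a'$. Hence the joint law is bounded pointwise by $e^{G_\omega(a,a')}$ times the product law. Both assertions follow.

(ii) We first bound the integral of $G_\omega$ over the torus. Put
\[
I_\omega(a')=\frac{Z(\omega+a')}{Z(\omega)}=z+\frac1z\sum_yw^\per(a',y)\,\nu_\omega(y\text{ is unmatched}).
\]
By (i), $I_\omega\ge I_{\omega+a}\ge z$, so $G_\omega(a,\cdot)=\log(I_\omega/I_{\omega+a})\le(I_\omega-I_{\omega+a})/z$. A point $x\in X$ is unmatched with probability $z/I_{\omega-x}(x)$, which increases when $a$ is added. Adding $a$ therefore raises the mean number of edges by at most one. It follows that
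\begin{equation}\label{eq:zeromode}
\int_{\Lambda_L}G_\omega(a,a')\,da'\le(2\pi/\beta)^{d/2}z^{-2}.
\end{equation}

Next, $Z\exp(\frac\beta2\sum_i|x_i|^2)$ is a sum of log-convex functions of the positions $(x_i)$. So the Hessian of $\log Z$ in these positions is at least $-\beta$ times the identity. For a smooth vector field $v$ on the torus,
\[
\sum_{i,j}v(x_i)^\top(\nabla_i\nabla_j\log Z)\,v(x_j)\ge-\beta\sum_i|v(x_i)|^2.
\]
Take expectations with the Mecke formula. For fixed $L$ the derivatives are bounded, so they commute with $\E$. The terms with $i=j$ contribute zero, because $\E\log Z(\omega+a)$ does not depend on $a$. Write $\E G_\omega(a,a')=\bar G(a-a')$. Integrating the other terms by parts in $a$ and $a'$ gives
\[
\iint\operatorname{div}v(a)\,\operatorname{div}v(a')\,\bar G(a-a')\,da\,da'\le\beta\int|v|^2.
\]
Choose a smooth probability density $\chi\le CR^{-d}$ with $\chi\ge R^{-d}/C$ on $\Lambda_R$, and let $v=\nabla\Delta^{-1}(\chi-L^{-d})$. The Sobolev--Poincar\'e inequality is scale invariant, and it gives $\int|v|^2\le C\|\chi\|^2_{2d/(d+2)}\le CR^{2-d}$. By \eqref{eq:zeromode},
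\[
\iint\chi(a)\chi(a')\,\bar G(a-a')\,da\,da'\le CR^{2-d}+CL^{1/2-d}\le CR^{2-d}.
\]
Since $\bar G\ge0$, this proves (ii).
\end{proof}

For a function $h$ on edges with $|h|\le1$, let $S_h(\sigma)$ be the sum of $h$ over the edges of $\sigma$ with both ends in $\Lambda_R$. For a law $\nu$ on matchings, set
\[
\varepsilon_R=R^{-d}\sup_h\nu\big(|S_h-\nu S_h|\big),\qquad
\varepsilon_R(x,y)=R^{-d}\sup_h\nu\big(|S_h-\nu S_h|\ \big|\ xy\in\sigma\big).
\]
The next lemma says that forcing a typical long edge, however unlikely, does not change averages over the box.

\begin{lemma}\label{lem:insens}
For $\nu=\nu^\per_L$ and $1\le R\le L/2$,
\begin{equation}\label{eq:insens}
\E\,\varepsilon_R+R^{-2d}\,\E\sum_{x\in X\cap\Lambda_R}\sum_{y\in Y\cap\Lambda_R}\varepsilon_R(x,y)\le CR^{1-d/2}.
\end{equation}
\end{lemma}

\begin{proof}
The variable $S_h$ is a sum, over $x\in X\cap\Lambda_R$, of functions of $\sigma x$ bounded by one. By Lemma \ref{lem:IR}(i), the terms for $x\ne x'$ have covariance at most $6G_{\omega-x-x'}(x,x')$. Adding a point $a$ to $X$ changes the mean of the term for $x$ by at most $2G_{\omega-x}(x,a)$. For $a$ uniform in $\Lambda_R$, the Mecke formula and Lemma \ref{lem:IR}(ii) give
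\begin{equation}\label{eq:two}
\E\sup_h\operatorname{Var}_{\nu_\omega}S_h\le CR^{d+2},\qquad
\E\sup_h|\nu_{\omega+a}S_h-\nu_\omega S_h|\le CR^2.
\end{equation}
The first bound controls $\varepsilon_R$.

By symmetry, the second bound also holds for a uniform point $a'\in\Lambda_R$ added to $Y$. The law of $\omega+a$ has density $|X\cap\Lambda_R|/R^d$ with respect to that of $\omega$, and $|S_h|\le|X\cap\Lambda_R|$. Therefore
\[
\E\sup_h|\nu_{\omega+a+a'}S_h-\nu_{\omega+a}S_h|\le CR^2+CR^{d/2}.
\]
The second term of \eqref{eq:insens} is the mean of $\varepsilon_R(a,a')$ in the configuration $\omega+a+a'$. Given the edge $aa'$, the rest of the matching has law $\nu_\omega$. The last display and \eqref{eq:two} now give the result.
\end{proof}

\subsection{Comparison of two optimal sequences}

\begin{prop}\label{prop:compare}
Every optimal sequence satisfies
$L_k^{-d}\,\E\sum_{x,y}|\mu_k(xy)-\nu^\per_{L_k}(xy)|\to0$.
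\end{prop}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the claim holds.

\medskip
\emph{Step 1. A stationary limit.}
Apply a uniform random translation of the torus to the triple $\xi_k=(\omega\cap\Lambda_{L_k},\nu^\per_{L_k},\mu_k)$. Both sequences of laws remain periodically optimal. Along a subsequence, $\xi_k$ converges locally in law to a stationary triple $\xi=(\omega,\Gamma_1,\Gamma_2)$. As with the metastates of \cite{AW}, we do not yet know that $\Gamma_1,\Gamma_2$ are functions of $\omega$.

Unmatched points have vanishing intensity, and by Lemma \ref{lem:opt} the edges longer than $\ell$ have intensity at most $C/\ell^2$. Hence $\Gamma_1$ and $\Gamma_2$ are carried by perfect matchings. The same bound reduces the proposition to the statement
\begin{equation}\label{eq:goal}
\Gamma_1(xy)=\Gamma_2(xy)\quad\text{for all }x,y,\text{ almost surely}.
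\end{equation}

Given $\xi$, sample $(\sigma_1,\sigma_2)$ from $\Gamma_1\otimes\Gamma_2$, and let $\theta=\sigma_2^{-1}\sigma_1$, a bijection of $X$. To \emph{flip} an orbit of $\theta$ is to exchange $\sigma_1x$ and $\sigma_2x$ at all its points. Let $(\tau_1,\tau_2)$ be obtained by flipping each orbit independently with probability $1/2$.

\medskip
\emph{Step 2. Given $\xi$, both $(\sigma_1,\sigma_2)$ and $(\tau_1,\tau_2)$ have Gibbs laws.}
We adapt the argument of Lanford and Ruelle \cite{LR}. Let $\mathsf Q_k$ be a random law on pairs of matchings of the torus such that $(\xi_k,\mathsf Q_k)$ is translation invariant in law. Fix $r<r'$. Let $\Phi$, with $|\Phi|\le1$, be a continuous function of the triple and of the edges inside $\Lambda_{r'}$. With periodic weights,
\begin{equation}\label{eq:DLR}
\big|\E\,\mathsf Q_k(\Phi-\mathcal K_r\Phi)\big|^2\le2\lfloor L_k/r'\rfloor^{-d}\,\E\,\KL(\mathsf Q_k\,|\,\nu^z\otimes\nu^z).
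\end{equation}
Indeed, place $\lfloor L_k/r'\rfloor^d$ disjoint translates of $\Lambda_{r'}$ on the torus, each with its inner copy of $\Lambda_r$. Condition on the unmatched points and on all edges not contained in an inner cube. Under $\nu^z\otimes\nu^z$ the inner cubes are then independent, with the laws prescribed by $\mathcal K_r$. By the chain rule and superadditivity, the conditional relative entropies of the cubes add up to at most the total one. They have equal means, and Pinsker's inequality gives \eqref{eq:DLR}.

For $\mathsf Q_k=\nu^\per_{L_k}\otimes\mu_k$, \eqref{eq:KL} bounds the upper limit of the right side by $4(r')^d(F_z-F)$. Letting $z\downarrow0$ proves the claim for $(\sigma_1,\sigma_2)$.

Now modify this pair. Mark each point of $X$ with probability $\eta$, and delete the edges at marked points from both matchings. Then exchange the matchings on each component of their union, independently with probability $1/2$. By Lemma \ref{lem:basic}(ii) with $\kappa=\eta$, the deletion lowers the mean free energy of the pair by at most $C\eta\log(e/\eta)L_k^d$. It creates at most $4\eta L_k^d$ unmatched points on average. The exchanges preserve the union as a multigraph and make the pair uniform given the union. So they preserve the weight and the total number of unmatched points, and they do not decrease the entropy. For the modified law, the upper limit of the right side of \eqref{eq:DLR} is thus at most $4(r')^d(F_z-F)+o(1)$ as $\eta\downarrow0$.

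In the limit $k\to\infty$ the marks cut every orbit into finite pieces. The modified pair therefore converges to the same modification of $(\sigma_1,\sigma_2)$. As $\eta\downarrow0$, this converges locally to $(\tau_1,\tau_2)$. Letting $z\downarrow0$ finishes the step.

By \eqref{eq:conformal}, every edge has positive $\Gamma_1$-probability. Hence $\varepsilon_R$ and $\varepsilon_R(x,y)$ are a.s.\ continuous at $\xi$, and Fatou's lemma gives \eqref{eq:insens} for $\Gamma_1$.

\medskip
\emph{Step 3. Finite orbits, and two or more infinite orbits.}
Put
\[
h(xy)=\operatorname{sign}\big(\Gamma_1(xy)-\Gamma_2(xy)\big),\qquad a(x)=h(x\,\sigma_1x)-h(x\,\sigma_2x).
\]
Let $\E^0$ denote the Palm expectation at a point of $X$. Since $\E^0a=\E^0\sum_y|\Gamma_1(0y)-\Gamma_2(0y)|$, we must show that $\E^0a=0$.

By \eqref{eq:conformal}, flipping the orbit of $x$ when it is finite preserves the conditional law of $(\sigma_1,\sigma_2)$. It also changes the sign of $a(x)$. So finite orbits contribute zero.

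An equivariant bijection of a stationary point process preserves its Palm measure \cite{HeL}. By Birkhoff's theorem, almost surely the forward and backward averages of $a$ along each orbit exist and agree. Call their value the \emph{bias} of the orbit. A flip reverses its sign. The same theorem applies to $(\tau_1,\tau_2)$.

Suppose that $x,x'$ lie on distinct infinite orbits of $(\tau_1,\tau_2)$, and interchange $\tau_1x$ and $\tau_1x'$. The new orbit of $x$ has the past of $x$ and the future of $x'$. By \eqref{eq:conformal} the interchange preserves null sets, so the two biases are a.s.\ equal. But the two orbits were flipped independently, and hence both biases vanish. Thus the event that there are at least two infinite orbits contributes zero to $\E^0a$.

\medskip
\emph{Step 4. A domination inequality.}
In this step all probabilities are conditional on $\xi$. Fix $x\in X$ and $y'\in Y$. Let $B=B(x,y')$ be the event that the orbit of $x$ is infinite and $y'=\sigma_1(\theta^mx)$ for some $m\ge1$. On $B$, define a perfect matching $\sigma_1^*$ by
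\[
\sigma_1^*x=y',\qquad\sigma_1^*(\theta^ix)=\sigma_2(\theta^ix)\quad(1\le i\le m),
\]
and $\sigma_1^*=\sigma_1$ elsewhere. We claim that for every event $\mathcal A$,
\begin{equation}\label{eq:dom}
\PP(B,\ \sigma_1^*\in\mathcal A)\le6\,\Gamma_1(\mathcal A\mid xy'\in\sigma).
\end{equation}

For $x'\ne x$ and $y\ne y'$, put
\[
t(x',y)=\frac{w(x,y)\,w(x',y')}{w(x,y')\,w(x',y)},\qquad E(x',y)=\{\sigma_1x=y',\ \sigma_2x'=y\}.
\]
On $B$, let $x'=\theta^mx$ and $y=\sigma_2x$. Define $\sigma_2^*$ by $\sigma_2^*x'=y$, $\sigma_2^*(\theta^ix)=\sigma_1(\theta^ix)$ for $0\le i<m$, and $\sigma_2^*=\sigma_2$ elsewhere. The map $(\sigma_1,\sigma_2)\mapsto(\sigma_1^*,\sigma_2^*)$ takes values in $E(x',y)$ and divides the weight by $t(x',y)$. For fixed $x',y$ it is injective, because iterating $(\sigma_1^*)^{-1}\sigma_2^*$ from $x$ recovers the segment. By \eqref{eq:conformal} and the independence of $\sigma_1$ and $\sigma_2$,
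\[
\PP(B,\ \sigma_1^*\in\mathcal A)\le\Gamma_1(\mathcal A\mid xy'\in\sigma)\sum_{x',y}t(x',y)\,\PP(E(x',y)).
\]
To bound the sum, split $E(x',y)$ into three parts, in the manner of the switchings in \cite{KRS}.
\begin{itemize}
\item[(a)] Suppose that $x'=\theta^{-m}x$, with $m\ge1$ minimal. Exchange the two partners at each of $x,\theta^{-1}x,\dots,\theta^{-m}x$, and then reset $\sigma_2x=y$ and $\sigma_1x'=y'$. This injection multiplies the weight by $t(x',y)$. So this part contributes at most $\PP(\sigma_2x=y,\ \sigma_1x'=y')$.
\item[(b)] Suppose that the orbit is infinite and $x'=\theta^mx$ with $m\ge1$. Exchange the two partners at each of $\theta x,\dots,\theta^{m-1}x$, and set $\sigma_1x=y$ and $\sigma_2x'=y'$. In the same way, this part contributes at most $\PP(\sigma_1x=y,\ \sigma_2x'=y')$.
\item[(c)] Suppose that $x,x'$ lie on different orbits. With probability $1/4$ both $xy'$ and $x'y$ belong to $\tau_1$. By Step 2, this part contributes at most
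\[
4t(x',y)\,\PP(\tau_1x=y',\ \tau_1x'=y)=4\,\PP(\tau_1x=y,\ \tau_1x'=y').
\]
\end{itemize}
In each case the final events are disjoint as $(x',y)$ varies. The sum is therefore at most $1+1+4$, which proves \eqref{eq:dom}.

\medskip
\emph{Step 5. A single infinite orbit.}
Define $a_R$ as $a$, but with $h$ set to zero on the edges that are not inside $\Lambda_R$. Then $|a_R|\le2$, and $a_R$ vanishes outside $\Lambda_R$. On $B(x,y')$,
\[
\Big|\sum_{i=1}^ma_R(\theta^ix)\Big|\le2+|S_h(\sigma_1)-\Gamma_1S_h|+|S_h(\sigma_1^*)-\Gamma_1S_h|.
\]
By \eqref{eq:dom}, the conditional mean of the last term on $B(x,y')$ is at most $6R^d\varepsilon_R(x,y')$. So \eqref{eq:insens} gives, as $R\to\infty$,
\begin{equation}\label{eq:segments}
R^{-3d}\sum_{x\in X\cap\Lambda_R}\sum_{y'\in Y\cap\Lambda_R}1_{B(x,y')}\Big|\sum_{i=1}^ma_R(\theta^ix)\Big|\longrightarrow0\quad\text{in probability}.
\end{equation}
By stationarity, the mean number of points of $X\cap\Lambda_R$ with a partner outside $\Lambda_R$ is $o(R^d)$.

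Fix $\delta>0$, and suppose that an infinite orbit $O$ satisfies $|\sum_{O}a_R|\ge10\delta R^d$. It then has at least $5\delta R^d$ points in $\Lambda_R$. Order them along the orbit. Take $x$ among the first $\lceil\delta R^d\rceil$ and $x'$ among the last $\lceil\delta R^d\rceil$, and let $y'=\sigma_1x'$. For large $R$, the sum over the segment from $x$ to $x'$ has absolute value at least $\delta R^d$. Outside an event of vanishing probability, at least half of these $y'$ lie in $\Lambda_R$. The left side of \eqref{eq:segments} is then at least $\delta^3/2$.

It follows that $R^{-d}\max_O|\sum_Oa_R|\to0$ in probability, where the maximum is over infinite orbits. The convergence also holds in $L^1$, since this quantity is at most $2R^{-d}|X\cap\Lambda_R|$. Replacing $a_R$ by $a1_{\Lambda_R}$ changes it by $o(1)$ in $L^1$. By stationarity,
\[
\E^0[a;\ \text{the origin lies on the only infinite orbit}]=0.
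\]
With Step 3 this gives $\E^0a=0$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poisson}}\label{sec:pfpoisson}

\emph{Step 1. Edge probabilities.}
Tile $\R^d$ by translates of $\Lambda_L$ with a uniform random offset. Use $\nu^\bx_L$ independently in each tile, and let $m_L(xy)$ be the resulting edge probabilities. Put
\[
\|m\|=\E\sum_{x\in X\cap\Lambda_1}\sum_{y\in Y}|m(xy)|.
\]
Let $L,L'\to\infty$, with independent offsets. If we keep only the tiles inside a much larger cube, both product laws form optimal sequences. Proposition \ref{prop:compare} gives $\|m_L-m_{L'}\|\to0$. So the averages of $m_L$ over the offset converge to a translation equivariant function $m^\omega$ of $\omega$, and $\|m_L-m^\omega\|\to0$. Rotated and reflected tilings also give optimal sequences, so $m^\omega$ commutes with isometries.

We have shown (i) for $\nu^\bx_L$, with $m^\omega$ in place of $\Gamma^\omega_\beta$. By Proposition \ref{prop:compare} it holds for $\nu^\per_L$, and then for every optimal sequence.

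\medskip
\emph{Step 2. The whole law.}
Let $\nu_\omega$ denote $\nu^\bx_L$ or $\nu^\per_L$ in the tile containing the origin. For disjoint edges,
\begin{equation}\label{eq:chain}
\nu_\omega(e_1,\dots,e_m\in\sigma)=\prod_{i=1}^m\nu_{\omega-e_1-\dots-e_{i-1}}(e_i).
\end{equation}
By the Mecke formula, an event of vanishing probability still has vanishing probability if we may first delete a fixed number of points from a fixed bounded set. So each factor converges in probability to the corresponding value of $m$. These probabilities determine a law on $\{0,1\}^{\mathbb N\times\mathbb N}$. Hence $\nu_\omega$ converges locally in probability to a law $\Gamma^\omega_\beta$ that satisfies (i) and (ii). This is the law $\Gamma_1$ in the proof of Proposition \ref{prop:compare}. In particular, it is a Gibbs law on perfect matchings and it satisfies \eqref{eq:insens}.

\medskip
\emph{Step 3. The energy.}
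Let $(\mu_k)$ be optimal and let $\ell_k\to\infty$. Delete the edges longer than $\ell_k$ to obtain $\tilde\mu_k$, which is almost perfect by Lemma \ref{lem:opt}. Lemma \ref{lem:basic}(ii), with $v=w^{1/2}$ and $\kappa=1/\ell_k$, gives
\[
\E\cF(\mu_k)\le\E\cF(\tilde\mu_k)-\frac\beta4\,\E\mu_k\Big(\sum_{xy\in\sigma,\ |x-y|>\ell_k}|x-y|^2\Big)+o(L_k^d).
\]
By \eqref{eq:upper}, the long edges carry energy $o(L_k^d)$. This holds for every $\ell_k\to\infty$, so (i) yields
\begin{equation}\label{eq:energy}
L_k^{-d}\,\E\mu_k\Big(\frac12\sum_{xy\in\sigma}|x-y|^2\Big)\longrightarrow\cE(\beta)<\infty.
\end{equation}
Applying \eqref{eq:upper} to $(\mu_k)$ at another value $\beta'$ gives $F(\beta')\ge F(\beta)-(\beta'-\beta)\cE(\beta)$. Thus $-\cE(\beta)$ is a subgradient of $F$, and $\cE$ is locally bounded.

Finally, let $\beta_k\to\beta$, and choose $\mu_k$ far enough along a sequence that is optimal at $\beta_k$. Then $(\mu_k)$ is optimal at $\beta$, and \eqref{eq:energy} shows that $\cE(\beta_k)\to\cE(\beta)$. A convex function with a continuous choice of subgradient is $C^1$. \qed

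\section{Convergence of the bridge}

From now on we multiply all sample points by $N^{1/d}$, and we call the resulting sets $X,Y\subset\Omega_N=N^{1/d}\Omega$. We write $w$ for the weights $e^{-\lambda_N\D}$. In these units
\[
|x-y|^2/C\le-\log w(x,y)\le C|x-y|^2,
\]
where constants may now depend on $b$ and on the data in Assumption \ref{as:main}.

\subsection{Completing a partial matching}

We must show that matching every point costs no more than matching almost every point. The next lemma completes a matching cheaply, provided that it carries little net flow. It uses the linearization of the Wasserstein distance, as in \cite{CLPS,AST}.

Place the origin in the interior of $\Omega$. Fix a smooth probability density $\chi$ supported there, and let $\chi_R=R^{-d}\chi(\cdot/R)$. The smoothed flow of a matching $\sigma$ is
\[
J_\sigma(\zeta)=\sum_{xy\in\sigma}(y-x)\int_0^1\chi_R\big(\zeta-x-t(y-x)\big)\,dt,\qquad\zeta\in\R^d.
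\]

\begin{lemma}\label{lem:complete}
Let $1\le R\le N^{1/d}$ and $0<\delta<1$. There is a function $V$ of the samples, with $\E V\le CN(\delta+\delta^{-1}R^{2-d})$, such that for every matching $\sigma$ some perfect matching $\tilde\sigma$ satisfies
\[
\sum_{xy\in\tilde\sigma\setminus\sigma}\big(1+|x-y|^2\big)\le V+CR^2u(\sigma)+C\delta^{-1}\|J_\sigma\|_2^2.
\]
\end{lemma}

\begin{proof}
For a signed measure $m$ on $\Omega_N$ with total mass zero, let
\[
\|m\|_{-1}=\sup\Big\{\int\phi\,dm:\ \int_{\Omega_N}|\nabla\phi|^2\le1\Big\}.
\]
We use Peyre's inequality \cite[Theorem 1]{Pey} on the convex set $\Omega_N$. If $m,m'$ are positive measures of equal mass and $m$ has density at least $t>0$, it gives
\begin{equation}\label{eq:peyre}
\mathcal W_2^2(m,m')\le4t^{-1}\|m-m'\|_{-1}^2.
\end{equation}

Let $K_R$ be the Markov kernel $x\mapsto(x+RU)/(1+RN^{-1/d})$, where $U$ has density $\chi$. By convexity it preserves $\Omega_N$, and it moves points by at most $CR$. Identify point sets with their counting measures, and let $\varrho=\E X=\E Y$. This measure has a density bounded above and below on $\Omega_N$. The Sobolev--Poincar\'e inequality gives $\|K_R\delta_x-K_R\delta_{x'}\|^2_{-1}\le CR^{2-d}$ for all $x,x'$. By independence,
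\begin{equation}\label{eq:Hm1}
\E\|K_R(X-\varrho)\|_{-1}^2\le CNR^{2-d}.
\end{equation}
When $\varrho$ is moved to $K_1\varrho$ along straight lines, its density stays bounded. So $\|K_1\varrho-\varrho\|_{-1}^2\le CN$. Together with \eqref{eq:peyre} and \eqref{eq:Hm1}, this shows that $\E\mathcal W_2^2(X,\varrho)\le CN$. The same bounds hold for $Y$.

Let $X_0,Y_0$ be the points left unmatched by $\sigma$, so that
$X_0-Y_0=X-Y+\sum_{xy\in\sigma}(\delta_y-\delta_x)$.
Integrating the gradient of a test function along each edge gives
\[
\|K_R(X_0-Y_0)\|_{-1}\le\|K_R(X-Y)\|_{-1}+C\|J_\sigma\|_2.
\]
Now transport $\delta X+X_0$ to $\delta Y+Y_0$ by way of $\delta\varrho+K_RX_0$ and $\delta\varrho+K_RY_0$. Using \eqref{eq:peyre} for the middle step, we obtain a plan $\Pi$ whose quadratic cost is at most a constant times
\[
\delta\mathcal W_2^2(X,\varrho)+\delta\mathcal W_2^2(Y,\varrho)+R^2u(\sigma)+\delta^{-1}\|K_R(X-Y)\|_{-1}^2+\delta^{-1}\|J_\sigma\|_2^2.
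\]
Its mass is $\delta N+u(\sigma)/2$. Regarded as an $N\times N$ matrix, $(\sigma+\Pi)/(1+\delta)$ is doubly stochastic. By Birkhoff's theorem, the linear functional $M\mapsto\sum_{xy\notin\sigma}(1+|x-y|^2)M_{xy}$ attains its minimum over such matrices at a perfect matching. Take this matching as $\tilde\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bridge}}

\emph{Step 1. Cells and the upper bound.}
Divide $\R^d$ into cubes of side $N^{1/(2d)}$. In each cube contained in $\Omega_N$, with center $N^{1/d}q$, place a lattice of disjoint translates of $A(q)^{-1}\Lambda_L$. Call these \emph{cells}. For fixed $L$ they cover all but $o(N)$ of the volume.

Map each cell affinely onto $\Lambda_L$ using $A(q)$. Since $\det A(q)=\rho(q)$, its points converge in total variation to a Poisson pair of unit intensity, and their numbers have bounded moments of all orders. Also, $\log w$ differs by $o(1)$ from $-\beta(q)|x-y|^2/2$ in the new coordinates. These statements are uniform over the cells.

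The edges that are not inside a cell have mean total weight at most $N(C/L+o(1))$. Since $Z_N\le Z^z$, Lemma \ref{lem:basic}(i) and Lemma \ref{lem:pressure} give
\[
\limsup_{N\to\infty} N^{-1}\E\log Z_N\le\int F_z(\beta(q))\,dP_1(q)+C/(Lz^2).
\]
Let $L\to\infty$ and then $z\downarrow0$. This is the upper bound in (i).

\medskip
\emph{Step 2. A trial matching with little flow.}
Sample $\sigma$ from the monomer-dimer laws with $z=L^{-1/4}$, independently in each cell, and call its law $\mu$. Since $\cF(\nu^z)\ge\log Z^z$, Lemma \ref{lem:pressure} gives
\begin{equation}\label{eq:trial}
\liminf_{L\to\infty}\liminf_{N\to\infty}N^{-1}\E\cF(\mu)\ge\int F(\beta(q))\,dP_1(q).
\end{equation}
Let $\sigma^R$ consist of the edges of $\sigma$ of length at most $R$. We claim that
\begin{equation}\label{eq:flow}
\lim_{R\to\infty}\limsup_{L\to\infty}\limsup_{N\to\infty}N^{-1}\E\big[R^2u(\sigma^R)+\|J_{\sigma^R}\|_2^2\big]=0.
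\end{equation}
For fixed $R$, both terms are sums or integrals of local quantities that are bounded by polynomials in the local number of points. By Step 2 of Section \ref{sec:pfpoisson}, the two inner limits equal
\[
\int_\Omega\Big(2\rho(q)R^2\,\PP^0_q(|\sigma0|>R)+\E_q|J_{\sigma^R}(0)|^2\Big)dq.
\]
Here the subscript $q$ refers to the image of $\Gamma^\omega_{\beta(q)}$ under $A(q)^{-1}$, averaged over $\omega$. The moments $\E^0_q|\sigma0|^2$ are bounded in $q$. So the integral of the first term tends to zero.

For the second term, let $\mathcal N=CR^{-d}|X\cap\Lambda_{CR}|$, with $C$ large enough that $\mathcal N$ bounds the sum of the integrals in the definition of $J_{\sigma^R}(0)$. Split $J_{\sigma^R}(0)=J'+J''$, where $J'$ comes from the edges of length at most $\ell$. Outside an event of probability at most $e^{-R^d}$, the variable $\mathcal N$ is bounded by a constant. On that event we use $|J''|\le R\mathcal N$, and elsewhere the Cauchy--Schwarz inequality. This gives, uniformly in $q$,
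\[
\E_q|J''|^2\le C\,\E^0_q\big[|\sigma0|^2;\ |\sigma0|>\ell\big]+o(1),\qquad R\to\infty.
\]
The choice $\ell=0$ shows that the integrand is bounded.

For fixed $\ell$, the bound on $\varepsilon_R$ in \eqref{eq:insens} shows that $J'-\E_q[J'\,|\,\omega]\to0$ in probability. By the mean ergodic theorem for $\omega$, the conditional mean tends to $\rho(q)\,\E^0_q[\sigma0;\ |\sigma0|\le\ell]$. This is zero by reflection symmetry. Since $|J'|\le\ell\mathcal N$, we get $\E_q|J'|^2\to0$. Letting $\ell\to\infty$ and using dominated convergence proves \eqref{eq:flow}.

\medskip
\emph{Step 3. The lower bound and the cost.}
Apply Lemma \ref{lem:complete} to $\sigma^R$, and let $D$ be the sum on its left side. Let $S$ be the set of $x$ whose edge in $\tilde\sigma$ is not in $\sigma^R$, so that $|S|\le D$. The law of $\tilde\sigma$ is carried by perfect matchings, so its free energy is at most $\log Z_N$. Lemma \ref{lem:basic}(ii) with $v=w$ gives
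\[
\E\cF(\mu)\le\E\log Z_N+\big(C+\log(1/\kappa)\big)\E D+C\kappa N.
\]
Divide by $N$, and let $N\to\infty$, $L\to\infty$, $R\to\infty$, $\delta\downarrow0$ and $\kappa\downarrow0$, in this order. By \eqref{eq:trial} and \eqref{eq:flow}, this proves (i).

At $\lambda=bN^{2/d}$, the function $f_N(b)=N^{-1}\E\log Z_N$ is convex in $b$. Its limit $f(b)=\int F(bs)\,dP_1$ is $C^1$ by Theorem \ref{thm:poisson}(iii). So $f_N'\to f'$ locally uniformly. By \eqref{eq:gauge},
\[
-f_N'(b)=N^{2/d}\Big(\E\int c\,dM_N-\mathbf C(P_0,P_1)\Big),
\]
and (ii) follows.

\medskip
\emph{Step 4. The local limit.}
For a cell $Q$, let $\mu_Q$ be the law under $\nu_N$ of the edges inside $Q$. We have $\E\cF(\nu_N)=\E\log Z_N\ge-CN$. As in the proof of Lemma \ref{lem:opt}, the mean sum of the squared edge lengths is then at most $CN$. Hence, for every $\ell$, the mean number of edges not inside a cell is at most $N(C/\ell^2+C\ell/L+o(1))$.

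Let $L=L_N\to\infty$ so slowly that the approximations of Step 1 remain valid. Lemma \ref{lem:basic}(ii), the subadditivity of entropy and (i) give
\begin{equation}\label{eq:cells}
\sum_Q\E\cF(\mu_Q)\ge N\int F(\beta(q))\,dP_1(q)-o(N),\qquad\sum_Q\E\mu_Q(u)=o(N).
\end{equation}
Let $Q(q)$ be the cell containing $N^{1/d}q$. It exists outside a set of vanishing measure, which we ignore. Put
\[
u_N(q)=L^{-d}\,\E\mu_{Q(q)}(u),\qquad r_N(q)=F(\beta(q))-L^{-d}\,\E\cF(\mu_{Q(q)}).
\]
By \eqref{eq:cells}, $u_N\to0$ in $L^1(P_1)$ and $\limsup\int r_N\,dP_1\le0$. For each $z$, \eqref{eq:KL} gives
\[
r_N(q)\ge F(\beta(q))-F_z(\beta(q))-u_N(q)\log(1/z)-o(1).
\]
Thus $r_N\to0$ in $L^1(P_1)$.

Every subsequence therefore has a further subsequence along which $u_N(q)\to0$ and $r_N(q)\to0$ for almost every $q$. For such $q$, couple the points of $Q(q)$ with a Poisson pair in $\Lambda_L$, and use the empty matching if the coupling fails. Then $\mu_{Q(q)}$ becomes an optimal sequence at $\beta(q)$. By Theorem \ref{thm:poisson}(i), its edge probabilities seen from a uniform point of the cell converge, jointly with the points, to those of $\Gamma^\omega_{\beta(q)}$. If $q\sim P_1$, this uniform point, scaled back to $\Omega$, is within $o(1)$ of $q$, and its law tends to $P_1$ in total variation. This proves (iii) for the edge probabilities.

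Finally, \eqref{eq:chain} holds for $\nu_N$, with the $i$th factor computed in the bridge with $N-i+1$ particles. What we have just proved applies to these bridges. It says that their edge probabilities near the origin are approximated in probability by any continuous function of $(q_*,\omega_N)$ that approximates the limit. This remains true after points are deleted from a bounded set. Indeed, by exchangeability, the expected number of ways to delete $i-1$ pairs from that set and land in a given event is at most a constant times the probability of the event for $N-i+1$ particles. So all the factors converge jointly, and Theorem \ref{thm:poisson}(ii) identifies the limit. \qed

\subsection{Proof of Corollary \ref{cor:zero}}

Let $a_N=N^{2/d}(\E\,\mathbf C_N-\mathbf C(P_0,P_1))$. By \eqref{eq:gauge}, this is $N^{2/d-1}$ times the expected minimal total divergence of a perfect matching. Keeping only the largest term of $Z_N$ gives $f_N(b)\ge-ba_N$. Comparing each term with its value at $b=1$ gives $f_N(b)\le f_N(1)-(b-1)a_N$ for $b>1$. Hence
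\[
-\frac{f(b)}b\le\liminf a_N\le\limsup a_N\le\frac{f(1)-f(b)}{b-1}.
\]
As $b\to\infty$, both ends tend to $\cE(\infty)\int s\,dP_1$. \qed

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) The derivative of $\log Z^z$ in $w(x,y)$ is $z^{-2}$ times the probability that $x$ and $y$ are both unmatched.

(ii) Let $\zeta_x=\sigma x$ if $x\in S$, and $\zeta_x=*$ otherwise. These variables and $\tilde\sigma$ determine $\sigma$, so $H(\sigma\,|\,\tilde\sigma)\le\sum_xH(\zeta_x)$. Give $*$ the weight one and every other value $y$ the weight $\kappa v(x,y)$. Jensen's inequality gives
\[
H(\zeta_x)+\E\big[1_{x\in S}\log(\kappa v(x,\sigma x))\big]\le\log\Big(1+\kappa+\kappa\sum_yv(x,y)\Big).
\]
Sum over $x$ and use $\log(1+t)\le t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pressure}]
Let $a_L=L^{-d}\E\log Z^z$ for the weights $w$. Tile a cube $\Lambda_{L'}$, up to a boundary layer, by translates of $\Lambda_L$. The edges not inside a tile have mean weight at most $C/L+o(1)$ per unit volume. Lemma \ref{lem:basic}(i) gives
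\[
a_L\le\liminf_{L'\to\infty}a_{L'}\le\limsup_{L'\to\infty}a_{L'}\le a_L+C/(Lz^2).
\]
This defines $F_z$. The periodic case follows from $\E\sum(w^\per-w)\le CL^{d-1}$. Clearly $F_z$ is nondecreasing in $z$ and convex in $\beta$.

It remains to bound $F_z$ below. For $d\ge3$, two independent uniform samples of size $m$ in the unit cube have a perfect matching whose squared edge lengths have mean sum at most $Cm^{1-2/d}$ \cite{GT}. Apply this to $\min(|X\cap\Lambda_L|,|Y\cap\Lambda_L|)$ randomly chosen points of each kind. The mean cost is at most $CL^d$, and $O(L^{d/2})$ points are left over on average. So $F_z(\beta)\ge-C\beta$ for every $z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
By \eqref{eq:KL},
\[
\log Z^z+\nu^z(u)\log(1/z)=\cF(\nu^z)\le\log Z^1.
\]
For $z=L^{-1/4}$, Lemma \ref{lem:pressure} gives $L^{-d}\E\log Z^z\to F(\beta)$. Hence $\E\nu^z(u)\le CL^d/\log L$, and both optimality claims follow.

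For the moment bound, apply Lemma \ref{lem:basic}(ii) with $S=X\cap\Lambda_L$, $\tilde\sigma$ empty, $\kappa=1$ and $v=e^{-\beta|x-y|^2/4}$. This gives
\[
\E\cF(\mu)\le CL^d-\frac\beta4\,\E\mu\Big(\sum_{xy\in\sigma}|x-y|^2\Big).
\]
The same argument works on the torus, since $w^\per\le Ce^{-\beta\operatorname{dist}(x,y)^2/2}$.
\end{proof}

\end{document}
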